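\documentclass[onecolumn,pre]{revtex4}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{Switching together under shared inhibitory noise:\\ sharp size thresholds in the stochastic Wilson-Cowan model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study identical bistable assemblies of $N$ excitatory neurons that share a pool of $M$ inhibitory neurons, in the birth and death version of the Wilson-Cowan model with fixed single-neuron rates. We assume that a fluctuation of the pool can by itself switch an assembly, and that $N$ lies between a multiple and a power of $M$. Without feedback onto the pool, we prove that the assemblies switch together if $M\ll\sqrt N$ and independently if $M\gg\sqrt N$, although the pool sets the activation barrier whenever $M\ll N$. For $M$ of order $\sqrt N$ we find the joint limit law of the switching times, along subsequences in general and without them if the optimal path is unique. With feedback we treat two assemblies, under conditions on the phase portrait that hold when the feedback is weak. If $N=M^a$ with $a>1$, they stay together through the first switch for $a>2\Lambda/\lambda$ and separate first for $a<2\Lambda/\lambda$. Here $\Lambda>\lambda$ are the two unstable eigenvalues at the symmetric saddle.
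\end{abstract}

\maketitle

\section{Introduction}

A population of excitatory neurons can sustain two levels of activity, and the Wilson-Cowan (WC) equations \cite{WC} are the standard description of this bistability. When the populations are finite, demographic noise drives rare transitions between the two levels \cite{bressloff}. Networks in which several such assemblies share their inhibition are a common model of slow cortical fluctuations \cite{LKD}.

Zankoc, Biancalani, Fanelli and Livi \cite{ZBFL} proposed to view the $M$ inhibitory neurons as an internal noise source for the $N$ excitatory ones. They switched off the feedback onto the inhibitors, derived an approximate equation for the excitatory activity, and argued that inhibitory noise gains importance as $\gamma=M/N$ decreases. They then restored a weak feedback. Their picture raises a question: how small must the inhibitory population be before it decides when the network switches?

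The question has a precise form. Let several identical assemblies receive the same inhibition. If the inhibitors decide, the assemblies switch together. A comparison of variances suggests the answer $M\ll N$. In that regime the ordinary fluctuations of two assemblies have correlation close to one \cite{EK}, and the activation barrier is that of the inhibitory noise alone.

We show that this answer is wrong. Throughout, the deterministic system is bistable, inhibitory fluctuations alone can cause a switch, and the sizes are polynomially related. Without feedback the threshold is $M\asymp\sqrt N$ (Theorem \ref{thm1}). For $\sqrt N\ll M\ll N$ the inhibitors fix the logarithm of the lifetime, yet their whole trajectory is asymptotically independent of the rescaled switching time. The reason is that a dip of inhibition which reaches the switching threshold overshoots it by only $1/M$, and excitatory fluctuations of size $N^{-1/2}$ compete with this overshoot. When both directions of switching are possible, the same threshold governs the stationary distribution (Corollary \ref{cor}).

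Feedback changes the exponent, however weak it is. It slows the growth of a common perturbation of the assemblies near the saddle, but does not act on their difference. For two assemblies the threshold becomes $N=M^{2\Lambda/\lambda+o(1)}$, where $\Lambda$ and $\lambda$ are the growth rates of the difference and of the common mode (Theorem \ref{thm2}).

The effect of a common, or extrinsic, noise on the barrier of a single unit has been computed by WKB methods \cite{KMS,ARLG,SSC}. The closest antecedent of Theorem \ref{thm1} is the formal theory of logarithmic susceptibility \cite{SDRV,BDS}, which predicts the factor $e^{\theta\Sigma/2}$ that we obtain for the rate of one assembly. Joint escape has been studied for coupled units with independent noises \cite{BFG,ACT}, and synchronization for units with identical noises \cite{MS,FGS}. Our problem lies between these cases and is a form of noise sensitivity \cite{BKS}. We know of no earlier determination of either threshold or of the joint law. That law belongs to the Marshall-Olkin family \cite{MO}, and its coefficients are those found by H\"usler and Reiss for Gaussian maxima \cite{HR}.

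The proofs concern the jump process itself. They compare exponentially small probabilities more finely than large deviation theory \cite{FW} allows. We borrow three devices: the construction of a quasipotential from an invariant manifold \cite{DD}, error functions of an adapted coordinate near a saddle \cite{BLM}, and a noise-dependent threshold trajectory \cite{BHU}. Ratios of saddle eigenvalues also appear as exponents in exit problems \cite{MaSt}.

Section \ref{s2} defines the model and analyzes the passage over the saddle. Section \ref{s3} treats the network without feedback, and Section \ref{s4} restores it. Section \ref{s5} concludes.

\section{A stochastic Wilson-Cowan model with shared inhibition}
\label{s2}

Fix the number $K$ of assemblies. Let $X^1,\dots,X^K$ and $Y$ be the active fractions of the assemblies and of the pool, and let $\bar X$ be the mean of the $X^k$. The variable $X^k$ jumps by $\pm1/N$ at rates $Nb_E(X^k,Y)$ and $Nd_E(X^k)$. The variable $Y$ jumps by $\pm1/M$ at rates $Mb_I(\bar X,Y)$ and $Md_I(Y)$. Here
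\begin{align*}
b_E&=(1-x)f_E(\omega_{EE}x-\omega_{EI}y+h_E), & d_E&=\alpha_Ex,\\
b_I&=(1-y)f_I(\omega_{IE}x-\omega_{II}y+h_I), & d_I&=\alpha_Iy.
\end{align*}
The gains $f_E,f_I$ are smooth, bounded and positive, with positive derivatives. The weights are nonnegative, and $\alpha_E,\alpha_I,\omega_{EI}>0$.

For $K=1$ this is the reaction scheme of \cite{ZBFL}, with the rates of each neuron kept fixed. The master equation in \cite{ZBFL} also speeds up the inhibitors by $1/\gamma$. For fixed $\gamma$ this factor can be absorbed into $f_I$ and $\alpha_I$. We do not treat the limit in which it diverges.

Put $F=b_E-d_E$, $B=b_E+d_E$ and $G=b_I-d_I$. The deterministic equations for $z=(x,y)$ are
\begin{equation}\label{ode}
\dot x=F(x,y),\qquad \dot y=G(x,y).
\end{equation}
The field points into the unit square, $G_y\le-\alpha_I$, and $F_y<0$ for $x<1$.

The \emph{hybrid process} $(\xi,Y)$ is the case $N=\infty$: the pool jumps as above and $\dot\xi=F(\xi,Y)$. Its Hamiltonian is
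\[
H(z,p)=p_1F+b_I(e^{p_2}-1)+d_I(e^{-p_2}-1),
\]
and the action of a path is $\int\sup_p[p\cdot\dot z-H(z,p)]\,dt$. On bounded time intervals, and for convergent initial points, it satisfies the large deviation principle with speed $M$ and this action. For constant $\xi$ this is the principle for mean-field jump processes \cite{BS,DRW}. In general $\xi$ is Lipschitz in time, depends continuously on $Y$, and enters through the positive factor $f_I$. Freezing it on short intervals therefore changes likelihoods by an arbitrarily small exponential factor.

We use two hypotheses.

\begin{itemize}
\item[(H1)] System (\ref{ode}) has exactly three equilibria, all hyperbolic: a low sink $z_-$, a saddle $z_0$ and a high sink $z_+$. The stable manifold $\Gamma$ of the saddle is an arc crossing the square, nowhere parallel to the $y$ axis. Its two sides are the basins of $z_\pm$.
\item[(H2)] The infimum $V$ of the action over paths from $z_-$ to $\Gamma$ is finite.
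\end{itemize}

When $\omega_{IE}=0$, $G$ has one zero $\bar y$, and (H1) just says that $F(\cdot,\bar y)$ has exactly three zeros $x_-<x_0<x_+$, all simple. In that case $\Gamma$ has positive slope everywhere. Indeed it does at the saddle, and the equation $\dot F=F_xF+F_yG$ preserves the inequality $FG\le0$. Hypothesis (H2) holds if $F(x,0)>0$ on $[x_-,x_0]$, that is, if silencing the pool triggers the switch. Under these conditions both hypotheses persist for small $\omega_{IE}>0$.

Unless stated otherwise, the network starts at the lattice point nearest to $z_-$. We write $\lambda$ for the positive eigenvalue of (\ref{ode}) at $z_0$ and $\Phi$ for the standard normal distribution function. Positive constants $c,C$ do not depend on $M,N$ and may change between lines.

For a process with generator $\mathcal A$ and a function $\psi$ of time and state, let $\P^\psi$ be the law in which the rate of each jump is multiplied by $e^{\Delta\psi}$. Up to a bounded stopping time $T$,
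\begin{equation}\label{tilt}
\frac{d\P}{d\P^\psi}=\exp\Big(\psi_0-\psi_T+\int_0^TR_\psi\,dt\Big),\qquad R_\psi=e^{-\psi}(\partial_t+\mathcal A)e^\psi .
\end{equation}

We first construct a coordinate that measures the distance to $\Gamma$ by its cost.

\begin{lemma}\label{coord}
Near $\Gamma$ there is a smooth function $u$, zero on $\Gamma$, positive on the high side and with $\nabla u\ne0$, such that
\begin{equation}\label{ell}
H(z,\vartheta\nabla u)=\vartheta(u+\vartheta)\,\ell(z,\vartheta).
\end{equation}
The function $\ell$ is smooth, $\ell(z,0)=\frac12(b_I+d_I)u_y^2>0$ on $\Gamma$, and $\ell(z_0,0)=\lambda$.
\end{lemma}

\begin{proof}
The point $(z_0,0)$ is a hyperbolic equilibrium of the Hamiltonian flow. Its stable manifold is Lagrangian, lies in $\{H=0\}$ and contains $\Gamma\times\{0\}$. Along this curve a tangent vector $(\zeta,\pi)$ tends to zero and obeys
\[
\dot\zeta=J\zeta+(0,(b_I+d_I)\pi_2),\qquad\dot\pi=-J^T\pi,
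\]
where $J$ is the Jacobian of (\ref{ode}). Hence $\pi\cdot\zeta=-\int_0^\infty(b_I+d_I)\pi_2^2\,dt$. Since $F_y\ne0$, this is negative unless $\pi=0$, and in that case $\zeta$ is tangent to $\Gamma$.

Near $\Gamma$ the manifold is therefore a graph $p=-\nabla U$, where $U$ and $\nabla U$ vanish on $\Gamma$ and the transverse Hessian is positive. So $U=u^2/2$ with $u$ smooth. The left side of (\ref{ell}) vanishes at $\vartheta=0$ and $\vartheta=-u$, which gives the factorization. Its second derivative in $\vartheta$ gives $\ell$ on $\Gamma$. Its first derivative gives $(F,G)\cdot\nabla u=u\ell(z,0)$, and linearizing at $z_0$ yields $\ell(z_0,0)=\lambda$.
\end{proof}

We keep the notation $U=u^2/2$. The \emph{strip} is $\{|u|<\delta\}$, with $\delta$ small. There $\mathcal Au^2\ge c/M$, so the hybrid process leaves the strip in mean time $O(M)$. The \emph{ascending flow} is $\dot z=\partial_pH(z,-\nabla U)$. It satisfies $\dot u=-u\ell(z,-u)$ and converges to $z_0$.

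Let $h(z)$ be the probability that the hybrid process leaves the strip on the high side.

\begin{lemma}\label{comm}
There is a continuous positive function $h_0$ such that, uniformly for $-3\delta/4\le u(z)\le-\delta/4$,
\[
h(z)=(h_0(z)+o(1))\,\Phi(\sqrt M\,u(z)).
\]
Conditioned on a high exit, the path converges to the ascending flow on bounded time intervals.
\end{lemma}

\begin{proof}
Take $\psi=\log\Phi(\sqrt Mu)$. Let $m=\Phi'/\Phi$, evaluated at $\sqrt Mu$, and $\vartheta=m/\sqrt M$. Then $m'=-M\vartheta(u+\vartheta)$, and $m',m''$ are bounded. Taylor's formula and (\ref{ell}) give
\[
R_\psi=-m'\ell(z,\vartheta)+\tfrac12(m'u_y^2+\vartheta u_{yy})\big(b_Ie^{\vartheta u_y}+d_Ie^{-\vartheta u_y}\big)+O(M^{-1/2}).
\]
The leading terms cancel on $\Gamma$, so $R_\psi=O(|u|+M^{-1/2})$. On $\{u<0\}$ it converges locally uniformly to a continuous function $R_0=O(|u|)$.

Adding $\pm Cu$ to $\psi$ adds $\pm C(u+2\vartheta)\ell+O(1/M)$ to $R_\psi$, and $u+2\vartheta\ge c(|u|+M^{-1/2})$. For large $C$, the function $e^{\psi+Cu}$ is thus subharmonic and $e^{\psi-Cu}$ is superharmonic. Stop when $u\le-\delta$ or $u\ge\eta$, where $\eta>0$ is arbitrarily small. In the second case a high exit follows with probability tending to one. We obtain $he^{-\psi}\le C$ everywhere, and $he^{-\psi}=e^{O(|u|)+o(1)}$ for $-3\delta/4\le u\le0$.

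Let $T$ be the minimum of a fixed time $t$ and the exit time. By (\ref{tilt}),
\[
(he^{-\psi})(z)=\E^\psi\big[e^{\int_0^TR_\psi}\,(he^{-\psi})(\xi_T,Y_T)\big].
\]
The integrand is bounded, and under $\P^\psi$ the path converges to the ascending flow. This proves the last assertion. Letting $M\to\infty$ and then $t\to\infty$ proves the first, with $\log h_0$ the integral of $R_0$ along that flow.
\end{proof}

Away from the saddle, logarithmic estimates suffice.

\begin{lemma}\label{ld}
Let $L\to\infty$ be at most a power of $M$, and let $0<\eta<\delta$. The hybrid process has the following properties.

(a) From initial points tending to $z_-$, it reaches the level $u=-\eta$ before time $L$ with probability $e^{-M(V-\eta^2/2)+o(M)}$.

(b) From any point on the low side outside the strip, it does so with probability at most $e^{-M(\delta^2-\eta^2)/2+o(M)}$.

(c) Given $C$ and neighborhoods of the three equilibria, there is $T_0$ such that the time spent outside them before $L$ exceeds $T_0$ with probability at most $e^{-CM}$.
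\end{lemma}

\begin{proof}
Cut time into slots of fixed length. In each slot the path follows (\ref{ode}) to a prescribed accuracy, except with conditional probability $e^{-cM}$. So $n$ slots fail with probability at most $(Le^{-cM})^n$. By (H1), a run of accurate slots spends a bounded time outside the neighborhoods. This proves (c).

In the strip, the action of a path is at least the decrease of $U$, with equality for the ascending flow. Two points near an equilibrium can be joined at small cost, because $y$ is determined by $(x,\dot x)$. Hence the least action from the level $-\eta$ to $\Gamma$ is $\eta^2/2$, and from $z_-$ to that level it is $V-\eta^2/2$.

By (c), the last passage to the level from a small neighborhood of $z_-$, or from the edge of the strip, takes bounded time. The upper bounds follow from the large deviation principle and a union bound over the start of that passage. For the lower bound in (a), follow a nearly optimal path.
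\end{proof}

\section{The joint law of the switching times: the case $\omega_{IE}=0$}
\label{s3}

In this section $Y$ is autonomous, and the assemblies are independent given $Y$. Fix $x_*\in(x_0,x_+)$ and let $\tau_k$ be the first time that $X^k\ge x_*$. An \emph{optimal path} is a path from $z_-$ to $z_0$, defined for all real times, with action $V$.

\begin{theorem}\label{thm1}
Assume $\omega_{IE}=0$, (H1) and (H2), and fix $A\ge2$. There are times $T_M=e^{MV+o(M)}$ and probability measures $\nu_M$ on a fixed compact subinterval of $(0,\infty)$, both independent of $N$, with the following properties. Let $M\to\infty$ with $M/A\le N\le M^A$ and $M^2/N\to\theta\in[0,\infty]$.

(a) If $\theta=0$, then $(\tau_1,\dots,\tau_K)/T_M$ converges in law to $(\mathcal E,\dots,\mathcal E)$, where $\mathcal E$ is a unit exponential variable.

(b) If $\theta=\infty$, there are times $T_{M,N}=o(T_M)$ such that the $\tau_k/T_{M,N}$ converge to independent unit exponential variables. If also $M=o(N)$, then $T_{M,N}=e^{MV+o(M)}$.

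(c) If $0<\theta<\infty$, then along any subsequence on which $\nu_M\to\nu$,
\begin{equation}\label{law}
\P(\tau_k>t_kT_M\text{ for all }k)\longrightarrow\exp\Big(-\int_0^\infty\Omega_{\#\{k:\,t_k>t\}}\,dt\Big).
\end{equation}
Here $\Omega_0=0$ and, with independent standard normal variables $\mathcal N_k$,
\[
\Omega_n=\int\E\Big[\max_{k\le n}e^{\sqrt{\theta\Sigma}\,\mathcal N_k}\Big]\,\nu(d\Sigma).
\]

If the optimal path is unique up to time shifts, then $\nu_M$ converges to the point mass at $\Sigma=\int p_1(t)^2B(z_t)\,dt$, where $p_1$ is the momentum conjugate to $x$ along that path.
\end{theorem}

When $\nu$ is a point mass, each assembly switches at rate $e^{\theta\Sigma/2}$. Two given assemblies switch at the same time, in the limit law, with probability
\[
\frac1{\Phi(\sqrt{\theta\Sigma/2})}-1 .
\]

The case $K=2$ also describes a single assembly, because it gives the second moment of $\P(\tau_1>t\mid Y)$. If $\theta=0$, the rescaled switching time is asymptotically a function of $Y$. If $\theta=\infty$, then $\P(\tau_1>tT_{M,N}\mid Y)\to e^{-t}$ in probability. The second case includes every fixed ratio $\gamma>0$.

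\subsection{Response to a given inhibitory path}

Let one assembly $X$ be driven by a given path $y$ on $[0,L']$. Let $\xi$ solve $\dot x=F(x,y_t)$ on $[0,S]$, with $|\xi_0-X_0|\le1/N$, and let $\chi$ solve it on $[S,L']$. Write $g$ for their concatenation and $j_t=F_x(g_t,y_t)$. Suppose that $|g|\le C_0$, that $L'\le N^{C_0}$, and that
\begin{equation}\label{dich}
\int_s^tj\le C_0-c_0(t-s)\quad(s\le t\le S),\qquad
\int_s^tj\ge c_0(t-s)-C_0\quad(S\le s\le t).
\end{equation}
Thus $\xi$ attracts and $\chi$ repels. Define the \emph{margin} $D$, a weight $\pi_t$ and a variance $v$ by
\[
D=\xi_S-\chi_S,\qquad\pi_t=\exp\int_t^Sj,\qquad v=\int_0^{L'}\pi_t^2B(g_t,y_t)\,dt.
\]
By (\ref{dich}), $\pi_t\le Ce^{-c|t-S|}$.

\begin{lemma}\label{resp}
For small $\epsilon>0$ the following hold as $N\to\infty$, uniformly for given $c_0,C_0$.

(a) For $R\le\epsilon\sqrt N$, we have $\P(\sup_{t\le S}|X_t-\xi_t|>R/\sqrt N)\le C(1+S)e^{-cR^2}$. This uses only the first bound in (\ref{dich}).

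(b) Let $L'\ge S+N^2$. Except with probability $e^{-cN}$, $|X-\chi|$ reaches $\epsilon$ by time $S+N^2$ and $X-\chi$ keeps its sign afterwards. The probability $\Pi$ that this sign is positive satisfies
\begin{equation}\label{tail}
|\Pi-\mathbf 1_{D>0}|\le Ce^{-cND^2}+e^{-cN}.
\end{equation}
If $\sqrt ND$ is bounded, then $c\le v\le C$ and $\Pi=\Phi(\sqrt ND/\sqrt v)+o(1)$.
\end{lemma}

\begin{proof}
Put $e=X-g$. Apart from a jump $D$ at time $S$, we have $de=(je+O(e^2))dt+dm$, where the martingale $m$ has jumps $\pm1/N$ and bracket $N^{-1}\int B\,dt$.

Before $S$, let $\varrho$ solve $\dot\varrho+j\varrho=-1$ with $\varrho_S=1$. After $S$, let it solve $\dot\varrho+j\varrho=1$. By (\ref{dich}), $c\le\varrho\le C$. Put $\Psi=\exp(\kappa N\varrho^2e^2)$ with $\kappa$ small.

Before $S$, and while $|e|\le\epsilon$, the drift of $\Psi$ is at most $C-c\Psi$. This gives (a). It also gives a Gaussian tail for $\sqrt Ne_t$ at each fixed $t\le S$, up to an error $e^{-cN}$ and without the factor $1+S$.

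After $S$, and while $|e|\le\epsilon$, the drift of $1/\Psi$ is at most $-c/\Psi$. So $|e|$ reaches $\epsilon$ within time $N^2$, except with probability $e^{-cN}$. From a value $e_0$, it changes sign first with probability at most $2e^{-cNe_0^2}$. Apply this at time $S$ and at each return from $|e|\ge\epsilon$ to $|e|\le\epsilon/2$. The mean number of returns is polynomial in $N$. This proves the first claim of (b) and (\ref{tail}).

If $\sqrt ND$ is bounded, variation of constants gives, for fixed $T$,
\[
\pi_{S+T}\,e_{S+T}=D+\int_0^{S+T}\pi\,dm+O_{\P}(1/N).
\]
By the martingale central limit theorem, $\sqrt N$ times the integral is asymptotically normal with variance $v+O(e^{-cT})$. For large $T$, the weight $\pi_{S+T}$ is small, so $\sqrt N|e_{S+T}|$ is large with high probability and the sign is kept. Let $T\to\infty$.
\end{proof}

\subsection{Reduction to independent blocks}

Put $L_0=M^{3A}$, $L=M^{4A}$, $L'=L+L_0$ and $Q(t)=\P(\tau_1\le t)$. Construct the network by thinning independent Poisson processes, one for each population, lattice site and direction. This defines a copy started at any time from any state. Copies that meet stay together.

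Consider two copies of $(X^k,Y)$. With probability at least $1/2$, within time $CM$ they meet or one of them reaches $x_*$. Indeed, the two pools meet in time $O(\log M)$, since $G_y\le-\alpha_I$. Each copy leaves the strip in mean time $O(M)$, since $\mathcal Au^2\ge c/M$ also for finite $N$. It then reaches $x_*$ or settles near $z_-$. There $F_x<0$, so two copies meet in time $O(\log N)$. By iteration, the alternative holds within time $L_0$ except with probability $e^{-M^2}$.

Say that the block $[iL,(i+1)L]$ \emph{marks} assembly $k$ if the copy restarted at $z_-$ at time $iL$ reaches $x_*$ within the block. Different blocks give independent, identically distributed marks. Compare the true process with the copies restarted at $iL$ and at $iL-L_0$. Unless one of these reaches $x_*$ within $2L_0$ of its start, or the alternative above fails, $\tau_k$ lies in the first block that marks $k$. Over $n$ blocks the exceptional probability is at most
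\begin{equation}\label{exc}
Cn\big(Q(2L_0)+e^{-M^2}\big).
\end{equation}

We have $Q(L')\le e^{-cM}$, because $z_-$ is a sink. By the central limit theorem around $z_-$, at any time $t\le L$ the pair lies in $\{x\ge X_0,\ y\le Y_0\}$ with probability at least $c$. Raising $x$ or lowering $y$ can only hasten the switch. Hence $Q(t+2L_0)-Q(t)\ge c\,Q(2L_0)$. Summing this inequality, and using a copy restarted at $L-L_0$, gives
\begin{equation}\label{edge}
Q(2L_0)=o(Q(L)),\qquad Q(L')-Q(L)\le Q(2L_0)+e^{-M^2}.
\end{equation}

Let $q=\P(\tau_1\le L\mid Y)$. A block marks at least one of $n$ given assemblies with probability $\E[1-(1-q)^n]$. It remains to estimate this quantity.

\subsection{The law of the margin}

Let $\xi$ be the hybrid response to $Y$, started at $x_-$, and let $S$ be the first time that $(\xi,Y)$ reaches the level $u=-\delta/2$. Since $\Gamma$ has positive slope, $u_x>0$ in the strip. Crossing $x_0$ upwards requires $Y\le\bar y$, which is impossible on the low side. So $\xi\le x_0$ up to time $S$, and $Y_S\le\bar y+C\delta$.

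Choose $r$ small, then $\delta$ small, then $T_0$ large, and consider two conditions on $Y$.
\begin{itemize}
\item[(i)] Before $S\wedge L$, the pair $(\xi,Y)$ spends at most time $T_0$ at distance more than $r$ from $z_-$.
\item[(ii)] $Y\le\bar y+r$ on $[S,L']$, and $Y\ge\bar y-r$ on $[S+T_0,L']$.
\end{itemize}
Let $\mathcal Y$ be the event that $S\le L$ and both conditions hold. By Lemmas \ref{comm} and \ref{ld},
\[
Q_0:=\E[h(\xi_S,Y_S);\ S\le L,\ \text{(i)}]=e^{-MV+o(M)} .
\]
We define $T_M=L/Q_0$.

Condition (i) fails with probability at most $e^{-M(V+1)}$. Given the past $\mathcal F_S$, condition (ii) fails with probability at most $e^{-c_rM}$, where $c_r>0$ does not depend on $\delta$. Taking $\delta^2<c_r$, both failures have total probability at most $e^{-cM}Q_0$. If (i) holds and $S>L$, then $q\le e^{-cN}$ by Lemma \ref{resp}(a).

Let $\chi$ solve $\dot x=F(x,Y)$ backwards from $\chi_{L'}=x_0$. On $\mathcal Y$ we have $\chi\le x_0+Cr$ after $S$, and $|\chi-x_0|\le Cr$ after $S+T_0$. So (\ref{dich}) holds. An assembly below $\chi$ is below $x_*$, while one that exceeds $\chi$ by $\epsilon$ is carried past $x_*$ in bounded time. Therefore
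\begin{equation}\label{qPi}
\P(\tau_1\le L'\mid Y)=\Pi+O(e^{-cN})\qquad\text{on }\mathcal Y.
\end{equation}

The event $D>s$ says that the solution restarted from $\xi_S-s$ at time $S$ ends above $x_0$. This is almost the event that it leaves the strip on the high side. After a high exit it ends above $x_0$ with probability $1-o(1)$. After a low exit it does so with probability at most $e^{-M\delta^2/2+o(M)}$, by Lemma \ref{ld}(b). It stays in the strip for time $L_0/2$ with probability at most $e^{-M^2}$. The last two bounds and $e^{-c_rM}$ are negligible compared with $h$. Thus, uniformly for $|s|$ below a small constant,
\begin{equation}\label{Dh}
\P(D>s,\ \text{(ii)}\mid\mathcal F_S)=(1+o(1))\,h(\xi_S-s,Y_S).
\end{equation}
Let $p=-uu_x$ at $(\xi_S,Y_S)$, so that $c\le p\le C$. Lemma \ref{comm} now gives, for bounded $s$,
\begin{equation}\label{over}
\P(pMD>s,\ \text{(ii)}\mid\mathcal F_S)=(e^{-s}+o(1))\,h(\xi_S,Y_S).
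\end{equation}
This is the overshoot of order $1/M$ mentioned in the Introduction.

Let $\Sigma$ be the value that $p^2v$ takes when the path after $S$ is replaced by the ascending flow. It is $\mathcal F_S$-measurable and lies in $[c,C]$ under (i). Let $\nu_M$ be its law under the weight $h(\xi_S,Y_S)/Q_0$ on $\{S\le L,\text{ (i)}\}$. Conditioned on the event in (\ref{over}), $D$ is of order $1/M$, so by Lemma \ref{comm} the pair $(\chi,Y)$ follows the ascending flow. Since $\pi_t$ decays exponentially, $p^2v-\Sigma\to0$ in conditional probability.

\begin{proof}[Proof of Theorem \ref{thm1}]
Let $\theta<\infty$, so that $e^{-cN}=o(Q_0)$. By (\ref{tail}), (\ref{Dh}) and Lemma \ref{comm},
\[
\E[\Pi;\ \mathcal Y,\ D<-R/M]\le CQ_0\sum_{i\ge R}e^{Ci-ci^2}+o(Q_0)
\]
for integers $R$, which is negligible when $R$ is large. For the other margins, $s=pMD$ has the limiting intensity $e^{-s}ds$ by (\ref{over}). By Lemma \ref{resp}, $\Pi$ approaches $\Phi(s/\sqrt{\theta\Sigma})$, read as $\mathbf 1_{s>0}$ when $\theta=0$. By (\ref{edge}) and (\ref{qPi}) we may replace $q$ by $\Pi\mathbf 1_{\mathcal Y}$. Hence
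\[
\frac{\E[1-(1-q)^n]}{Q_0}\longrightarrow\iint\Big[1-\big(1-\Phi(s/\sqrt{\theta\Sigma})\big)^n\Big]e^{-s}\,ds\,\nu(d\Sigma)=\Omega_n .
\]
The last equality holds because the bracket is $\P(\sqrt{\theta\Sigma}\min_{k\le n}\mathcal N_k<s)$. Multiplying over $O(1/Q_0)$ independent blocks, with error (\ref{exc}), gives (\ref{law}). For $\theta=0$ all $\Omega_n$ with $n\ge1$ equal one, which is (a).

Let $\theta=\infty$ and $\epsilon>0$. By (\ref{tail}) there is $R$ such that
\[
\P(q>\epsilon)\le\P(\mathcal Y,\ D>-R/\sqrt N)+o(Q_0).
\]
On the larger event $D>-(R+1)/\sqrt N$, Lemma \ref{resp} bounds $\Pi$ below by a positive constant. By (\ref{Dh}) and Lemma \ref{comm}, that event is more probable by a factor at least $ce^{cM/\sqrt N}$, which diverges. So both $Q_0$ and $\P(q>\epsilon)$ are $o(Q(L'))$, and $Q(L')\sim Q(L)=\E q$. It follows that $\E q^2=o(\E q)$, and hence $\E[1-(1-q)^n]\sim nQ(L)$. This gives independence, with $T_{M,N}=L/Q(L)$.

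If $M=o(N)$, then (\ref{tail}) gives $Q(L)\le\P(\mathcal Y,D>-s)+o(Q_0)\le Ce^{CMs}Q_0$ for every small $s>0$. This completes (b).

Finally, $h(\xi_S,Y_S)$ is constant up to a bounded factor. Given $S\le L$, the path on any bounded interval before $S$ is, with probability tending to one, close to a path of least action from $z_-$ to the level $-\delta/2$. This follows from Lemma \ref{ld} and the compactness of the level sets of the action, as in \cite[Ch.~4]{FW}. Continued by the ascending flow, such a path is optimal. Along it $p\pi_t=p_1(t)$, because $\dot p_1=-F_xp_1$. The last assertion follows.
\end{proof}

\subsection{The stationary distribution}

To give both states of an assembly comparable weight one must in general tune its input. All the estimates above are locally uniform in $h_E$, so $h_E$ may depend on $M$, provided it converges to a value at which the hypotheses hold.

\begin{corollary}\label{cor}
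In the setting of Theorem \ref{thm1}, assume that (H2) also holds from $z_+$, and allow such inputs $h_E$. Suppose the stationary law of $X^1$ converges to $\mu$. Then $\mu$ is carried by $\{x_-,x_+\}$. The stationary law of $(X^1,\dots,X^K)$ converges to $\mu^{\otimes K}$ if $\theta=\infty$, and to the image of $\mu$ on the diagonal if $\theta=0$.
\end{corollary}

Thus for $M\ll\sqrt N$ only two of the $2^K$ deterministic attractors keep any weight, although the assemblies do not interact.

\begin{proof}
The proof of Theorem \ref{thm1} is unchanged under $(x,y)\mapsto(1-x,1-y)$. So blocks carry upward and downward marks, with conditional probabilities $q^\pm$ and means $Q^\pm$. The functional $q^+$ decreases in $Y$ and $q^-$ increases. The trajectory of a birth and death chain is positively associated \cite{harris}. Hence $\E q^+q^-\le Q^+Q^-$, and an upward mark occurs together with $\sup Y>\bar y+r$ in the same block with probability $o(Q^+)$. While $Y\le\bar y+2r$, an assembly that has reached $x_*$ stays above $x_0$ for time $2L$ with probability $1-o(1)$. The same holds for downward marks.

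Start from the stationary law. After time $L_0$ each assembly is near $x_-$ or $x_+$ with probability $1-o(1)$. Run $t/(Q^++Q^-)$ blocks. By these facts and (\ref{exc}), with probability $1-o(1)$ each marked assembly ends near the state given by its last mark. If $\theta=0$, a marked block marks all assemblies. If $\theta=\infty$, the marks of different assemblies are asymptotically independent Poisson processes. Let $t\to\infty$, so that every assembly is marked.
\end{proof}

\section{Restoring the feedback: the setting $\omega_{IE}>0$}
\label{s4}

Take $K=2$, and put $Z=(\bar X,Y)$ and $W=(X^1-X^2)/2$. The drifts of $\bar X$ and $W$ are
\begin{equation}\label{drifts}
F(Z)+O(W^2)\qquad\text{and}\qquad W\big(F_x(Z)+O(W^2)\big).
\end{equation}
At the saddle the difference grows at rate $\Lambda=F_x(z_0)$. The characteristic equation of (\ref{ode}) at $z_0$ gives
\[
\rho:=\frac\Lambda\lambda=1+\frac{|F_y|\,G_x}{\lambda(\lambda-G_y)}>1 .
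\]
A \emph{split} occurs when $|W|\ge\varepsilon$. A \emph{joint switch} occurs when $Z$ enters a fixed small ball around $z_+$ before any split. Let $\tau$ be the time of the first of these events.

\begin{theorem}\label{thm2}
Assume $K=2$, $\omega_{IE}>0$, (H1), (H2) and $F_x(z_-)<0$. There is $\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $M\to\infty$, with $\log N/\log M\to a\in(1,\infty)$. Then the probability of a joint switch tends to one if $a>2\Lambda/\lambda$, and to zero if $a<2\Lambda/\lambda$.
\end{theorem}

The condition $F_x(z_-)<0$ says that the low state is stable against differences between the assemblies. It holds for weak feedback.

We use two simple facts. First, for any $C'$ there is $C$ such that, except with probability $e^{-C'M}$,
\begin{equation}\label{mart}
\text{the martingale parts of }X^1,X^2\text{ oscillate by at most }C\sqrt{M/N}\text{ in a unit time interval.}
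\end{equation}
Second, near the saddle $W^2$ has drift at least $c/N$, so the process splits or leaves a small ball around $z_0$ in mean time $O(N)$. Together with (H1) and the law of large numbers this gives a \emph{return property}: from any state, $\tau$ occurs or $Z$ enters a prescribed neighborhood of $z_-$ within time $N^3$, except with probability $e^{-cN^2}$.

\subsection{One passage near the saddle}

Start from $(Z,W)=(z,w)$ with $-3\delta/4\le u(z)\le-\delta/4$ and $|w|\le C\sqrt{M/N}$. Let $P_s$ be the probability of a split before $Z$ leaves the strip. Let $P_+$ be the probability that $Z$ leaves it on the high side before a split.

\begin{lemma}\label{visit}
The following hold for large $M$, uniformly in the starting point, if $\delta$ and then $\varepsilon$ are small enough.

(a) If $1<a<2\rho$, then $P_s\ge e^{-MU(z)}$ and $P_+=o(P_s)$. The required smallness does not depend on $a$.

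(b) If $a>2\rho$, there is $\beta>0$ such that
\[
P_s\le Ce^{\sqrt N|w|}M^{-1/2-\beta}e^{-MU(z)}.
\]
If moreover $\sqrt N|w|\le2\log M$, a joint switch occurs within time $\log^2M$ with probability at least $M^{-1/2-\beta/2}e^{-MU(z)}$.
\end{lemma}

\begin{proof}
Fix a small radius $r$. Call the passage \emph{regular} as long as (\ref{mart}) holds and, after a fixed time $T_0$, $Z$ stays within $r$ of $z_0$. The flow contracts along $\Gamma$, and by the return property the passage lasts at most $N^3$. So it is irregular with probability at most $e^{-c_rM}$, where $c_r$ does not depend on small $\delta,\varepsilon$. We take $\delta^2<c_r$, which makes this negligible.

We apply (\ref{tilt}) with
\[
\psi=-\tfrac12M(1-\varphi_t)\hat u^2,\qquad\hat u=u(Z)-\kappa W^2,
\]
where $0\le\varphi_t\le1$, $\kappa\ge0$, and $\varepsilon$ is small in terms of $\kappa$. By (\ref{ell}), (\ref{drifts}) and Taylor's formula,
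\begin{align}\label{R}
R_\psi=\tfrac12M\dot\varphi\hat u^2+(1-\varphi)\Big\{&-M\ell\varphi\hat u^2+M\hat uW^2\big[\kappa(2F_x-\ell)+O(1)\big]\nonumber\\
&+O(M^2\hat u^2/N)-\ell+O(|u|+|\hat u|)+o(1)\Big\}.
\end{align}
The $O(1)$ term is bounded independently of $\kappa$. When $\kappa=0$, the tilt multiplies the rates of the two assemblies by the same factors $1+O(M/N)$. It then changes the growth rate of $W$ only by $o(1)$.

\emph{Upper bound in (a).} Put $w_*=\max\{|w|,\,M/N,\,N^{-1/2}\log M\}$ and $\mathcal H=Mw_*^{1/\rho}$. Since $w_*\le M^{-c}$, $\rho>1$ and $a<2\rho$,
\begin{equation}\label{gain}
\mathcal H\ge M^c(1+Mw_*).
\end{equation}
Near the saddle $2F_x-\ell$ is close to $2\Lambda-\lambda>0$. Take $\kappa$ large, and $\varphi=CM/N$ with $C$ large. While $\hat u\le0$ and the passage is regular, (\ref{R}) gives $R_\psi\le0$ after time $T_0$. Before $T_0$ we have $W^2\le CM/N$, so $R_\psi\le C(1+Mw_*)$. A high exit requires $\hat u$ to reach zero. Therefore
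\begin{equation}\label{Pplus}
P_+\le\exp\big(-MU(z)+C(1+Mw_*)\big).
\end{equation}

\emph{Lower bound in (a).} Take $\psi=-MU$ up to the time $t$ defined by $w_*e^{2\Lambda t}=M^\sigma$, with $\sigma>0$ small. If $|w|<w_*$, also multiply the activation rate of the leading assembly by $1+w_*$ during the first unit of time. The logarithmic likelihood of this second change is $O_{\P}(Nw_*^2)$, and in this case $Nw_*^2\le Mw_*+\log^2M$.

Under the new law $Z$ follows the ascending flow to the saddle, and $|W_1|$ is of order $w_*$. With probability tending to one, for $1\le s\le t$,
\[
|W_s|=w_*e^{\Lambda s}M^{o(1)},\qquad|u(Z_s)|=e^{-\lambda s}M^{o(1)}.
\]
These follow by variation of constants. The noise in $W$ is of order $N^{-1/2}\ll w_*$. The noise $M^{-1/2}$ and the forcing $O(W^2)$ in $u$ are smaller than $e^{-\lambda t}$ by a power of $M$, by (\ref{gain}).

At time $t$ we thus have $MU(Z_t)=\mathcal HM^{-\sigma/\rho+o(1)}$, while $\int_0^t|R_\psi|\le(1+Mw_*)M^{\sigma+o(1)}$. By (\ref{tilt}) and (\ref{gain}), for small $\sigma$ these paths have original probability at least $\exp(-MU(z)+\mathcal HM^{-\sigma})$.

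Now let the process run freely. The difference reaches $\varepsilon$ after a further time $t-(\sigma/\Lambda+o(1))\log M$. Meanwhile $|u|$ stays below $M^{-\sigma/\rho+o(1)}+C\varepsilon^2$, which is less than $\delta$. So a split occurs with probability tending to one. Comparison with (\ref{Pplus}) proves (a).

\emph{Upper bound in (b).} Choose $\lambda'<\lambda$, $\Lambda'>\Lambda$ and $\beta>0$ with $a>2(1+4\beta)\Lambda'/\lambda'$, and then $r$ small accordingly. Let $T_1=\lceil(1+2\beta)\log M/\lambda'\rceil$. For an integer $T\le T_1$ put $m=Me^{-\lambda'T}$. Let $\mathcal S_T$ be the event that at time $T$ the process is still in the strip, regular and unsplit. Since $W$ expands near the saddle, on $\mathcal S_T$ we have
\begin{equation}\label{back}
|W_t|\le Ce^{-\lambda'(T-t)}+C\sqrt{M/N}\qquad(t\le T).
\end{equation}

Take $\kappa=0$ and $\varphi_t/(1-\varphi_t)=e^{\lambda'(2t-T)}$. Then $\dot\varphi=2\lambda'\varphi(1-\varphi)$ and $\int_0^T(1-\varphi)=T/2$. Also $\psi_0-\psi_T\le-MU(z)+Cm$.

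The first two terms of (\ref{R}) sum to $-M(\ell-\lambda')\varphi(1-\varphi)u^2$, which is negative after $T_0$. By Young's inequality it absorbs the term in $uW^2$, up to $CMW^4(1-\varphi)/\varphi$. By (\ref{back}) the integral of this remainder is at most $Cm+CM^3N^{-2}e^{\lambda'T}\le Cm+1$. The interval $[0,T_0]$ contributes $O(1+m)$, and $M^2/N\to0$. The remaining terms are at most $-\lambda'(1-\varphi)$. Hence on $\mathcal S_T$,
\begin{equation}\label{dens}
\frac{d\P}{d\P^\psi}\le Ce^{-MU(z)}\,e^{Cm-\lambda'T/2}.
\end{equation}
In particular $\P(\mathcal S_{T_1})\le CM^{-1/2-\beta}e^{-MU(z)}$.

A regular split during $[T,T+1]$ requires $\mathcal S_T$ and $|W_T|\ge c\varepsilon$. Let $k_t$ start at $\sqrt N$ and decay at a large constant rate until $T_0$, then at rate $\Lambda'$. Under $\P^\psi$, while the passage is regular and unsplit, the drift of $\cosh(k_tW_t)$ is at most $Ck_t^2/N$ times its value. Markov's inequality gives
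\[
\P^\psi(\mathcal S_T,\ |W_T|\ge c\varepsilon)\le C\exp\big(\sqrt N|w|-c\sqrt Ne^{-\Lambda'T}\big).
\]
Our choice of $\beta$ gives $\sqrt Ne^{-\Lambda'T}\ge M^{4\beta}m\ge cM^{2\beta}$. This dominates the term $Cm$ in (\ref{dens}). Summing over $T<T_1$ proves the bound on $P_s$.

\emph{Lower bound in (b).} Take $\psi=-MU$ up to time $t=(1+\beta/2)\log M/(2\lambda)$. Under $\P^\psi$ the process settles at the saddle, $\sqrt Mu(Z_t)$ is tight, and $MW^2\le M^{-c}$ with high probability. So (\ref{R}) gives $\int_0^tR_\psi=-\lambda t+o(\log M)$. By (\ref{tilt}), such states are reached with probability at least $M^{-1/2-\beta/4-o(1)}e^{-MU(z)}$.

From there, under $\P$, the variable $\sqrt Mu$ converges to the diffusion $d\zeta=\lambda\zeta\,dt+\sqrt{2\lambda}\,d\mathcal W$, where $\mathcal W$ is a Brownian motion. With probability bounded below, $u$ becomes positive and grows to $\delta$ in time $(1+o(1))\log M/(2\lambda)$. Throughout, $W^2$ is negligible compared with $|u|+M^{-1/2}$, and $|W|\le N^{-1/2}M^{\rho(1+\beta/4)+o(1)}\to0$. The deterministic flow then completes a joint switch.
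\end{proof}

\subsection{Proof of Theorem \ref{thm2}}

Before $\tau$, on bounded intervals, $\bar X$ differs from the solution of $\dot x=F(x,Y)$ by $O(\varepsilon^2)+o(1)$. This changes the likelihood of $Y$ by a factor $e^{O(\varepsilon^2)M+o(M)}$. So Lemma \ref{ld} holds for $Z$, with arbitrarily small errors in the exponents when $\varepsilon$ is small.

Let $\mathcal B$ be a small ball around $z_-$, with $F_x<0$ on the closed ball of twice its radius. Choose $c_1>0$ so that $4c_1$ is less than both $3\delta^2/8$ and the action needed to leave $\mathcal B$ from $z_-$. Choose $\eta<\delta/4$ with $\eta^2/2<c_1$. A \emph{visit} begins when $Z$, coming from outside the strip on the low side, reaches $u=-\delta/2$. It ends when $Z$ leaves the strip, and it is \emph{deep} if $u$ reaches $-\eta$.

With probability tending to one, the following four statements hold.
\begin{enumerate}
\item $\tau\le e^{M(V+c_1)}$.
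\item Up to $\tau$, (\ref{mart}) holds. In each interval of length $N$, the process $Z$ spends at most a fixed time $T_0$ outside small neighborhoods of $z_-$ and $z_0$, the latter contained in $\{|u|<\eta\}$.
\item If a deep visit begins at time $S<\tau$, there is no other visit during $[S-N,S)$, and $Z\in\mathcal B$ at all nonnegative times in $[S-N,S-T_0]$.
\item After the first high exit from the strip, $\tau$ occurs within time $T_0$.
\end{enumerate}

The first follows from the return property, Lemma \ref{ld}(a) and the lower bounds of Lemma \ref{visit}. The second follows from Lemma \ref{ld}(c) and a union bound, and the fourth from the law of large numbers. For the third, the return property lets us start near $z_-$ at most a polynomial time earlier. A visit followed by a deep visit costs at least $(V-\delta^2/8)+(\delta^2-\eta^2)/2$. An exit from $\mathcal B$, a return close to $z_-$ and a deep visit cost at least $4c_1+V-\eta^2/2$. Both costs exceed $V+3c_1$, so neither pattern occurs before time $e^{M(V+c_1)}$.

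Since $W$ contracts in $\mathcal B$, every deep visit begins with $|W|\le C\sqrt{M/N}$.

\emph{The case $a<2\rho$.} A joint switch requires a deep visit with a high exit. At the start of each visit with $|W|\le C\sqrt{M/N}$, Lemma \ref{visit}(a) bounds the probability of that exit by $o(1)$ times the probability of a split during the same visit. The events that $\tau$ is a split in a given visit are disjoint. Summing over visits, a joint switch has probability $o(1)$.

\emph{The case $a>2\rho$.} We may decrease $\varepsilon$. Outside deep visits, $W$ is amplified by at most a constant factor. So a split requires $|W|$ to reach some fixed $\varepsilon'>0$ during a deep visit. Call such a visit \emph{bad}. We shall apply Lemma \ref{visit}(b) with threshold $\varepsilon'$. For this we must show that conditioning on a visit leaves $\sqrt NW$ small.

In this argument put $L=\log^2M$. A visit before time $L$ has vanishing probability. If a bad visit begins in $[(n+1)L,(n+2)L)$, then at time $nL$ we have $Z\in\mathcal B$ and $|W|\le C\sqrt{M/N}$. Restart the clock at any such state.

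Let $\xi,\xi^1,\xi^2$ solve $\dot x=F(x,Y)$ from $\bar X_0,X_0^1,X_0^2$. Let $S'$ be the first time that $(\xi,Y)$ reaches $u=-\delta/3$. Let $\mathcal Y'$ be the event that $L\le S'\le3L$ and that, before $S'$, the pool makes at most $CML$ jumps and $(\xi,Y)$ spends at most time $T_0$ outside the doubled ball. This event depends only on $Y$. Put
\[
\Delta=\sqrt N\max_k\sup_{t\le S'}|X^k_t-\xi^k_t|.
\]
The bound on the number of jumps fails with probability $e^{-cML}$, which is negligible even after summing over $n$. So, by the four statements above, we need only count bad visits for which $\mathcal Y'$ holds, $\Delta\le C\sqrt M$, and $S'$ lies in the visit.

On $\mathcal Y'$ we have $|\xi^1_t-\xi^2_t|\le Ce^{-ct}\sqrt{M/N}$ and $|(\xi^1+\xi^2)/2-\xi|\le CM/N$. Since $a>2$,
\begin{equation}\label{small}
\sqrt N|W_{S'}|\le1+\Delta,\qquad ML\sup_{t\le S'}|\bar X_t-\xi_t|\le M^{-c}(1+\Delta).
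\end{equation}

Let $\P^\circ$ be the law in which the pool receives $\xi$ in place of $\bar X$. Under $\P^\circ$, and given $Y$, the assemblies are independent chains driven by $Y$. By Lemma \ref{resp}(a), on $\mathcal Y'$,
\[
\P^\circ(\Delta>R\mid Y)\le CLe^{-cR^2}\qquad(R\le C\sqrt M).
\]
By (\ref{small}), both $|\log(d\P/d\P^\circ)|$ at time $S'$ and $|MU(Z_{S'})-M\delta^2/18|$ are at most $C+M^{-c}\Delta$.

Now apply Lemma \ref{visit}(b) at time $S'$. The bad visits that we count have probability at most
\[
CM^{-1/2-\beta}e^{-M\delta^2/18}\,\E^\circ\big[e^{2\Delta};\ \mathcal Y',\ \Delta\le C\sqrt M\big]\le CLM^{-1/2-\beta}e^{-M\delta^2/18}\,\P^\circ(\mathcal Y').
\]
Restricting instead to $\Delta\le\log M$, a joint switch occurs before time $4L$ with probability at least
\[
cM^{-1/2-\beta/2}e^{-M\delta^2/18}\,\P^\circ(\mathcal Y').
\]
The unknown factor $\P^\circ(\mathcal Y')$ cancels in the ratio. Summing over $n$,
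\[
\P(\text{split})\le o(1)+CLM^{-\beta/2}\sum_n\P\big(nL<\tau\le(n+4)L\big).
\]
The sum is at most $4$, so the right side tends to zero. \hfill$\square$

\section{Conclusion}
\label{s5}

A small inhibitory population is the dominant source of noise long before it decides the switching events. Without feedback, and under (H1) and (H2), it sets the barrier once $M\ll N$, but it sets the switching times only when $M\ll\sqrt N$. In particular, at a fixed ratio $\gamma$ shared inhibitory noise does not synchronize rare switches. The same threshold separates a collective two-state stationary distribution from a product distribution. Feedback makes synchrony harder: for two assemblies it raises the critical exponent from $2$ to $2\Lambda/\lambda$, a number that can be read from the deterministic equations.

Three questions remain open. We have not determined the weights in $\nu$ when several optimal paths coexist. With feedback, we have not described the borderline $a=2\Lambda/\lambda$. Nor have we followed the feedback network after a split, which would be needed to find its stationary distribution.

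\end{document}
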